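# Improved Inference for IV Regressions with Exogenous Shocks: What Many Instruments Can and Cannot Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shift-share instruments are often justified by exogenous shocks, an argument that leaves the dependence among regression errors unspecified. Jackknife methods for many instruments then fail, and when every unit responds to every shock there is nothing to leave out. This paper shows that it suffices to delete the product of each shock with itself, provided the first stage is additive in the shocks. The resulting moments have mean exactly zero and an exactly unbiased variance estimator. Combining them with a single shift-share instrument gives valid inference that is asymptotically never less precise. In a Gaussian reference model, I obtain the power envelope over all valid tests as a function of the permitted size of first-stage interactions between shocks. The combination test attains it when there are none. Interactions with a bounded total sum of squares remove the entire gain.

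## 1 Introduction

Many instrumental variables (IV) studies exploit the unequal exposure of units to a common set of shocks. The benchmark is a single shift-share instrument, and a richer specification is often reported beside it. Goldsmith-Pinkham, Sorkin and Swift (2020) use each exposure share as an instrument. Nakamura and Steinsson (2014) interact national military spending with state dummies. Dou, Min, Wang and Zhang (2025, henceforth DMWZ) show that combining a benchmark with many IVs shortens confidence intervals at no asymptotic cost, even if the many IVs may be weak.

Their theory needs errors that are independent across small, known clusters. Adão, Kolesár and Morales (2019, henceforth AKM) explain why this fails in shift-share designs: unobserved shocks reach units through the same overlapping shares as the observed ones. AKM and Borusyak, Hull and Jaravel (2022) therefore hold the errors fixed and treat only the shocks as random. Can many instruments still improve on the benchmark in that framework, and by how much? I give three results.

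First, the many-instrument bias can be removed without leaving out any observation. Deleting each shock's product with itself gives a moment with mean zero for every error vector and every first stage that is additive in the shocks. The first stage may be heterogeneous and may contain spillovers that ignore the shares. Although it is unknown, the variance of the moment has a simple unbiased estimator (Proposition 3.1).

Second, with a first stage linear in the shocks, as in AKM, the benchmark moment and the new Lagrange multiplier (LM) and Anderson–Rubin (AR) moments are jointly asymptotically normal. Their combination is valid if either set of IVs is strong, and it is at least as efficient as the benchmark (Theorems 4.1 and 4.2). The number of IVs may be proportional to the number of shocks, and the number of controls is unrestricted.

Third, I find the largest gain that any valid test can deliver in a Gaussian model with interacted instruments (Theorem 4.3). Let $h_1$ and $h_2$ be the local noncentralities supplied by the benchmark and by the additional IVs. Suppose validity is required when the first stage has pairwise interactions between shocks with expected sum of squares at most $R^2$. The best attainable noncentrality is exactly

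$$\sqrt{h_1^2+\big(h_2-R/\sqrt{1+\tau_0^2}\big)_+^2},$$

where $\tau_0^2$ is the strength per additional instrument. The combination test attains this at $R=0$. At a finite value of $R$ the benchmark test becomes optimal, although the regressor's own sum of squares grows like the sample size.

**Relation to the literature.** Combining the three statistics is the idea of DMWZ. Using the AR moment to reduce variance goes back to Hausman et al. (2012) and Lim, Wang and Zhang (2024). Diagonal deletion is developed by Angrist, Imbens and Krueger (1999), Chao et al. (2012) and Mikusheva and Sun (2022). Extensions to dependent data, including Ligtenberg (2023), Mikusheva, Sølvsten and Jing (2025), Kolesár et al. (2026) and Wu, Shi and Guo (2026), require a known partition into independent clusters. No such partition exists here, and the LM moment is cubic rather than quadratic in the independent variables.

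Aggregation to the shock level is due to AKM and Borusyak, Hull and Jaravel (2022), whose limit theory has a fixed number of instruments; see also Borusyak and Hull (2023). Their leave-one-out corrections address a different problem, estimation error in the shocks. To my knowledge, no many-instrument theory has been available for overlapping exposure with unspecified error dependence.

My variance estimator has the dyadic form of Aronow, Samii and Assenova (2015), but here disjoint dyads are not independent. Harshaw et al. (2023) also use linear responses to estimate a design variance without bias. The central limit argument adapts the contraction approach of de Jong (1990) and Nourdin, Peccati and Reinert (2010). The reference model follows Chamberlain and Imbens (2004). At $R=0$ the added information has the form found for independent data by Bekker (1994) and Chioda and Jansson (2009). For $R>0$ the optimal test is bias-aware in the sense of Armstrong and Kolesár (2021).

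**Structure of the paper.** Section 2 gives a rule of thumb and an example. Section 3 defines the model and statistics, and Section 4 contains the main theorems. Section 5 describes implementation and Section 6 concludes. Proofs are in the appendices.

**Notation.** $C$ is a generic finite constant, $\Phi$ is the standard normal distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha)$. The indices $k,l,t$ refer to shocks and $j$ to instruments. For an array $U$, $\|U\|_F$ is the Euclidean norm of its entries. If $U$ has two or three indices, $\|U\|_*$ is the largest operator norm of a matrix formed by letting one index label the rows and the others the columns. For a vector, $\|U\|_*$ is the largest absolute entry. All parameters may vary with $n$.

## 2 Rule of Thumb and Illustration

Suppose the benchmark instrument is interacted with $K$ group dummies. Let $F_1$ and $F_2$ be the population counterparts of the first-stage $F$ statistics for the benchmark and for adding the interactions. In the model of Section 4.3, where $F_1=\gamma^2$ and $F_2=1+\tau^2$, combination multiplies the asymptotic length of the confidence interval by

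$$\Big(1+\frac{K(F_2-1)^2}{F_1F_2}\Big)^{-1/2}.$$

With $F_1=25$, $F_2=2$ and $K=50$, the interval is 29% shorter.

The next example, which is not used later, shows why deletion must take place at the shock level. Each of $K$ regions has $m$ units on a circle. Unit $i$ has instrument $z_i=(g_i+g_{i+1})/\sqrt2$, where the shocks are independent standard normals. In region $j$,

$$X_{ji}=\frac{\theta_jz_i}{\sqrt m}+\frac{\nu_{ji}+\nu_{j,i+1}}{\sqrt2},\qquad e_{ji}=\frac{\eta_{ji}+\eta_{j,i+1}}{\sqrt2}+\varepsilon_{ji}.$$

Here $\theta_j\sim N(1,1)$ and $\nu,\eta,\varepsilon$ are standard normal. All are independent except that $\operatorname{corr}(\nu_{ji},\eta_{ji})=1/2$. Let $Z_j$ equal $z/\sqrt m$ in region $j$ and zero elsewhere.

As $m\to\infty$, the pairs $(Z_j^\top e,\ Z_j^\top X-\theta_j)$ become independent normals with variances $5/2$ and $3/2$ and covariance $3/4$. The usual jackknife subtracts only the unit-level values $2$, $1$ and $1/2$. As $K\to\infty$, its estimation error therefore tends to $(1/4)/(2+1/2)=0.1$. Shock-level deletion subtracts $5/2$, $3/2$ and $3/4$. It is consistent, and the combined interval is about 17% shorter than the benchmark interval.

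## 3 Model and Preliminaries

### 3.1 Setup

There are $n$ units and $m$ observed shocks $g=(g_1,\dots,g_m)^\top$. The shocks are independent and have been centered at their known means. Their variances $\sigma_k^2$ and distributions are unknown. The outcome and the scalar regressor satisfy

$$Y=X\beta+e,\qquad X=V+\Pi g. \tag{3.1}$$

The vectors $e,V\in\mathbb R^n$ and the $n\times m$ matrix $\Pi$ are unknown and nonrandom. Equivalently, the analysis conditions on them, so they may come from any dependence structure and need not have mean zero. Expectations are over $g$ unless stated otherwise.

The benchmark IV and the $K$ many IVs are

$$z=Sg,\qquad Z=\sum_{k=1}^m g_kA_k,$$

where $S$ is a known $n\times m$ matrix and each $A_k$ is a known $n\times K$ matrix. Interacting $z_i$ with covariates $w_{ij}$ gives $(A_k)_{ij}=w_{ij}S_{ik}$. The matrix $\Pi$ need not be related to $S$.

A nonrandom weighting matrix can be absorbed into the $A_k$. Any number of nonrandom controls can be partialled out by premultiplying $S$ and the $A_k$ by their annihilator matrix.

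### 3.2 Test Statistics

Define the shock-level jackknife matrix

$$H=ZZ^\top-\sum_kg_k^2A_kA_k^\top=\sum_{k\ne l}g_kg_lA_kA_l^\top .$$

If each unit is exposed to only one shock, $H$ is $ZZ^\top$ with its cluster blocks removed. In general $H$ need not have any zero entries. With $e(b)=Y-Xb$, the benchmark, LM and AR moments are

$$Q(b)=\big(z^\top e(b),\ X^\top He(b),\ e(b)^\top He(b)\big)^\top .$$

For $x\in\mathbb R^n$, let $B(x)$ be the $m\times K$ matrix with rows $x^\top A_k$, so that $Z^\top x=B(x)^\top g$. Let $N(x,y)$ be $\frac12\{B(x)B(y)^\top+B(y)B(x)^\top\}$ with its diagonal set to zero. Then $Q_p(b)=a_p^\top g+g^\top N_pg$ for $p=1,2,3$, with the observable pairs

$$(a_1,N_1)=(S^\top e(b),0),\quad (a_2,N_2)=(0,N(X,e(b))),\quad (a_3,N_3)=(0,N(e(b),e(b))).$$

Put $\psi_{pk}=g_k(a_p+2N_pg)_k$ and

$$\hat\Sigma_{pp'}(b)=\sum_k\psi_{pk}\psi_{p'k}-2\sum_{k\ne l}g_k^2g_l^2N_{p,kl}N_{p',kl}. \tag{3.2}$$

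The entry $\hat\Sigma_{11}$ is the usual exposure-robust variance estimator. Write $Q=Q(\beta)$ and $\Sigma=\operatorname{Var}(Q)$.

**Proposition 3.1.** *Let $Y=X\beta+e$ and $X=V+\sum_kf_k(g_k)$ for arbitrary functions $f_k:\mathbb R\to\mathbb R^n$, with $g_k$ and $f_k(g_k)$ having finite fourth moments. Then $\mathbb EQ=0$ and $\mathbb E\hat\Sigma(\beta)=\Sigma$.*

The regressor $X$ still contains every shock. However, each of its additive terms can be correlated with only one of the two factors in $g_kg_l$, and the other factor has mean zero.

### 3.3 Combination Test

Let $\hat D=(z^\top X,\ X^\top HX,\ 0)^\top$ and

$$\hat{\mathcal I}(b)=\hat D^\top\hat\Sigma(b)^{-1}\hat D,\qquad \hat\beta(b)=b+\frac{\hat D^\top\hat\Sigma(b)^{-1}Q(b)}{\hat{\mathcal I}(b)}. \tag{3.3}$$

The combination test of $\beta=\beta_0$ compares

$$T^*(\beta_0)=\hat{\mathcal I}(\beta_0)^{1/2}\{\hat\beta(\beta_0)-\beta_0\}$$

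with normal critical values. It does not reject if $\hat\Sigma(\beta_0)$ fails to be positive definite.

For an interval of Wald form, start from $\hat\beta_1=z^\top Y/z^\top X$ and set

$$\tilde\beta=\frac{\sum_{p=1}^2\hat D_pQ_p(0)/\hat\Sigma_{pp}(\hat\beta_1)}{\sum_{p=1}^2\hat D_p^2/\hat\Sigma_{pp}(\hat\beta_1)},\qquad CI^*=\hat\beta(\tilde\beta)\pm c_{\alpha/2}\,\hat{\mathcal I}(\tilde\beta)^{-1/2}. \tag{3.4}$$

## 4 Large-Sample Theory

### 4.1 General Assumptions

Define

$$D=\mathbb E\hat D,\qquad \Lambda=\operatorname{diag}(\Sigma_{pp}^{1/2}),\qquad d=\Lambda^{-1}D,\qquad \mathcal I=D^\top\Sigma^{-1}D.$$

Let $\Gamma_{kjt}=(A_k^\top\Pi)_{jt}$, so that $B(X)_{kj}=B(V)_{kj}+\sum_t\Gamma_{kjt}g_t$.

**Assumption 1.** *The shocks are independent, $\mathbb Eg_k=0$, $\sigma_k^2\ge1/C$ and $\mathbb Eg_k^8\le C$.*

**Assumption 2.** *$S^\top e\neq0$, $\mathbb E\|S^\top X\|^2\le C\|S^\top e\|^2$, and $\max_k|\operatorname{corr}(Q_p,g_k)|\to0$ for $p=1,2$.*

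**Assumption 3.**

1. *$K\to\infty$ and $\|B(e)\|_*+\|B(V)\|_*+\|\Gamma\|_*\le C$.*
2. *$\Sigma_{22}\ge(K+|D_2|)/C$, $\Sigma_{33}\ge K/C$ and $\lambda_{\min}(\Lambda^{-1}\Sigma\Lambda^{-1})\ge1/C$.*

**Assumption 4.** *$d_1^2+d_2^2\to\infty$.*

**Remark 4.1.** Assumption 2 puts $X$ and $e$ on comparable scales and excludes a dominant shock. Assumption 3.1 is a bounded-eigenvalue condition. For example, with unit-variance shocks, $B(e)^\top B(e)=\operatorname{Var}(Z^\top e)$. The procedure is unchanged if all $A_k$ are multiplied by a common factor, so Assumption 3 need only hold after some rescaling, which the researcher need not know. Dependence may thus inflate the variances by a diverging factor, provided it is not concentrated in a few directions. Assumption 4 says that at least one of the two specifications is strong.

### 4.2 Asymptotic Properties of the Combination Test

**Theorem 4.1.** *Under (3.1) and Assumptions 1–3, for any nonrandom $w_n\in\mathbb R^3\setminus\{0\}$,*

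$$\frac{w_n^\top Q}{(w_n^\top\Sigma w_n)^{1/2}}\rightsquigarrow N(0,1),\qquad \Lambda^{-1}\{\hat\Sigma(\beta)-\Sigma\}\Lambda^{-1}\xrightarrow{p}0 .$$

No identification condition is used. In particular, the LM statistic $Q_2(\beta_0)/\hat\Sigma_{22}(\beta_0)^{1/2}$ gives a valid test even when all instruments are irrelevant.

**Theorem 4.2.** *Under (3.1) and Assumptions 1–4:*

1. *If $b$, possibly random, satisfies $b-\beta=O_P(\mathcal I^{-1/2})$, then $\hat{\mathcal I}(b)/\mathcal I\xrightarrow{p}1$ and $\mathcal I^{1/2}\{\hat\beta(b)-\beta\}\rightsquigarrow N(0,1)$.*
2. *If $\mathcal I^{1/2}(\beta-\beta_0)\to h\in\mathbb R$, then $T^*(\beta_0)\rightsquigarrow N(h,1)$.*
3. *If $|d_1|\to\infty$, part 1 applies to $b=\tilde\beta$, and $CI^*$ has asymptotic coverage $1-\alpha$.*
4. *With $\rho_1=\operatorname{corr}(Q_1,Q_2)$ and $\rho_2=\operatorname{corr}(Q_2,Q_3)$,*
$$\mathcal I=d_1^2+\frac{(d_2-\rho_1d_1)^2}{1-\rho_1^2-\rho_2^2}.$$

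**Remark 4.2.** A strong benchmark has asymptotic variance $1/d_1^2$, so combining never loses efficiency. Part 4 is the gain formula of DMWZ, now obtained without independent errors.

### 4.3 Quantifying the Largest Attainable Improvement

I now compare the combination test with all other valid tests. Partition the units into $K$ cells and interact $z$ with the cell dummies. Different cells may be exposed to the same shocks.

Normalize $\|S\|_F=1$ and write $S=\sum_j\omega_jS_j$, where $S_j$ is zero outside the rows of cell $j$ and $\|S_j\|_F=1$. The columns of $Z$ are $Z_j=S_jg$, so $z=Z\omega$ and $\|\omega\|=1$. Let $G_j=S_j^\top S_j$, and define the leverage $\lambda=\|\sum_jG_j\|_*$.

Power is averaged over the following *reference distribution* for $(e,V,\Pi)$:

$$X=Z\theta+\rho e+u,\qquad \theta=\gamma\omega+\tau\xi, \tag{4.1}$$

where $e,u,\xi$ are standard normal vectors, independent of one another and of $g$. Thus $\gamma$ is the strength of the benchmark, $\tau$ measures first-stage heterogeneity across cells, and $\rho$ measures endogeneity.

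**Assumption 5.** *Assumption 1 holds with $\sigma_k=1$. Also $K,m\to\infty$, $\lambda(\log m)^3\to0$, $\max_j\omega_j^2\le C/K$, $|\rho|\le C$, $\tau\to\tau_0\in[0,\infty)$, $\gamma\to\infty$ and $\gamma^2\le CK$.*

In a balanced design $\lambda$ is of order $K/m$. Put

$$\mathcal I_1=\gamma^2,\qquad \mathcal I_2=\frac{K\tau^4}{1+\tau^2}.$$

For $R\ge0$, let $\mathcal N(R)$ contain all sequences of null models

$$Y=X\beta_0+e,\qquad X=V+\Pi g+r,\qquad r=\sum_{k\ne l}g_kg_l\,r_{kl},\qquad \mathbb E\|r\|^2\le R^2,$$

where $r_{kl}=r_{lk}\in\mathbb R^n$ are nonrandom and the model with $r$ removed satisfies Assumptions 1–4. The design and the shock distribution are those above. A test $\phi_n(Y,X,g)\in[0,1]$ is *$R$-valid* if $\limsup\mathbb E\phi_n\le\alpha$ along every sequence in $\mathcal N(R)$.

**Theorem 4.3.** *Let Assumption 5 hold. Let $\beta=\beta_0+\Delta$ with $\Delta>0$, $\Delta\mathcal I_1^{1/2}\to h_1<\infty$ and $\Delta\mathcal I_2^{1/2}\to h_2<\infty$. Write $\bar{\mathbb E}$ for expectation over $g$ and (4.1). Then*

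$$\max_{\phi_n\ R\text{-valid}}\ \limsup_{n\to\infty}\bar{\mathbb E}\phi_n=\Phi\Big(\sqrt{h_1^2+h_R^2}-c_\alpha\Big),\qquad h_R=\Big(h_2-\frac{R}{\sqrt{1+\tau_0^2}}\Big)_+ .$$

*If $R=0$, the maximum is attained by the combination test $\mathbf 1\{T^*(\beta_0)>c_\alpha\}$. If $R\ge h_2\sqrt{1+\tau_0^2}$, it is attained by the benchmark test $\mathbf 1\{Q_1(\beta_0)>c_\alpha\hat\Sigma_{11}(\beta_0)^{1/2}\}$.*

**Remark 4.3.** Competing tests may use the entire data set and may know $(\gamma,\tau,\rho,\Delta)$. The combination test uses none of these values. Negative $\Delta$ is symmetric, so the result applies to each endpoint of an equal-tailed interval.

**Remark 4.4.** The benchmark test is valid for any first stage, since under the null it depends only on $(e,g)$. A test that keeps this robustness is $R$-valid for every $R$. It therefore gains nothing from the many IVs, even when $\mathcal I_2/\mathcal I_1\to\infty$. The least favorable interaction is proportional to $He$ and pairs a unit's own shocks with other shocks reaching its cell. Any gain must rest on an assumption that limits such interactions.

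**Remark 4.5.** The shares themselves add nothing, even when $R=0$. Adding a fixed vector $S\pi$ to $X$ in (4.1) translates $(e(\beta_0),X)$ by $(\Delta S\pi,S\pi)$. The same translation turns each null model into another with exogenous shocks, namely $(e+\Delta S\pi,V+S\pi,\Pi)$. A test valid for these translated models obeys the same bound, however large $\pi$ is. The useful instruments are those built from the shocks.

## 5 Practical Implementation

1. Center the shocks. Partial the controls out of $S$ and the $A_k$, and rescale the instruments so that $\sum_kA_k^\top A_k=I_K$.
2. Compute $S^\top X$, $S^\top Y$, $B(X)$ and $B(Y)$. The unit-level data are not needed again.
3. Compute $\hat D$ and $\hat\beta_1$, then $\hat\Sigma(\hat\beta_1)$ from (3.2) and $\tilde\beta$ from (3.4).
4. Evaluate (3.3) at $\tilde\beta$ and report $CI^*$. If only the many IVs are believed to be strong, use $T^*(\beta_0)$. If both sets may be weak, use the LM statistic.

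## 6 Conclusion

When only the shocks are exogenous, many instruments can still sharpen a shift-share regression. Additivity of the first stage takes the place of independence of the errors, and Theorem 4.3 gives the exact cost of relaxing it in a reference model. The results are for a constant treatment effect and independent shocks with known means. Estimated shock means, clustered shocks, heterogeneous effects and finite-sample performance are not studied here.

# Appendix

## A Technical Lemmas

I use three facts about the norms $\|\cdot\|_F$ and $\|\cdot\|_*$.

- Multiplying an array by a bounded function of one index multiplies both norms by at most that bound.
- Applying a matrix along one index of a two- or three-index array multiplies both by at most its operator norm.
- Multiplying by $\mathbf 1\{k=l\}$ increases neither, because this indicator is the mean of $\varsigma_k\varsigma_l$ for independent random signs. Hence multiplying by $\mathbf 1\{k\ne l\}$ at most doubles them.

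Let $\tilde g_k=g_k^2-\sigma_k^2$. A *basic term* with free indices $\mathbf i$ and summed shock indices $\mathbf l$ is

$$\zeta(\mathbf i)\sum_{\mathbf l}U(\mathbf i,\mathbf l)\prod_{l\in\mathbf l}\eta_l .$$

Either list may be empty. The nonrandom array $U$ has one to three indices and vanishes whenever two shock indices coincide. Each $\eta_l$ is $g_l$ or $\tilde g_l$. The factor $\zeta(\mathbf i)$ contains $g_k$ or $g_k^2$ for each free shock index $k$.

A random array $\Xi$ has *type $(f,\epsilon)$* if it is a sum of boundedly many basic terms with $\|U\|_F\le Cf$ and $\|U\|_*\le C\epsilon f$. Products over different sets of summed indices are orthogonal, so Assumption 1 gives $\mathbb E\|\Xi\|_F^2\le Cf^2$.

Finally, let $\mu=\mathbb EZ^\top X$, and define the random seminorm

$$[\![a,N]\!]^2=\sum_kg_k^2(a+2Ng)_k^2+2\sum_{k\ne l}g_k^2g_l^2N_{kl}^2 .$$

The expression (3.2) is bilinear in its two pairs and is bounded in absolute value by the product of their seminorms.

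**Lemma A.1.** *Let $U_1,\dots,U_q$, $q\ge3$, be arrays with $\|U_i\|_F\le f_i$, each carrying one to three distinct index labels. Call two arrays adjacent if they share a label. Suppose every label is carried by at least two arrays and the adjacency graph is connected. Suppose there are $\ell$ disjoint adjacent pairs, each containing an array $U_i$ that has at least as many indices as its partner and satisfies $\|U_i\|_*\le\epsilon f_i$. Then, summing over all labels,*

$$\Big|\sum\prod_iU_i\Big|\le\epsilon^\ell\prod_if_i .$$

**Lemma A.2.** *Let Assumption 1 hold and let $\Xi_i$ have type $(f_i,\epsilon)$.*

1. *If $\Xi_1$ and $\Xi_2$ have the same nonempty list of free indices, then $\operatorname{Var}(\sum_{\mathbf i}\Xi_1\Xi_2)\le C\epsilon^2f_1^2f_2^2$. If all coefficient arrays of $\Xi_1$ have three indices, it suffices that $\Xi_2$ has type $(f_2,1)$.*
2. *Suppose each free label of $\Xi_1,\dots,\Xi_4$ is carried by at least two of them, these labels connect all four, and $(\Xi_1,\Xi_2)$ and $(\Xi_3,\Xi_4)$ are adjacent pairs. Then $|\mathbb E\sum\Xi_1\Xi_2\Xi_3\Xi_4|\le C\epsilon^2\prod_if_i$.*
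3. *A scalar of type $(1,\epsilon_n)$ with $\epsilon_n\to0$ and unit variance converges in distribution to $N(0,1)$.*

**Lemma A.3.** *Under Assumptions 1–3 and at $b=\beta$, the scalar $Q_p$ and the arrays $(\psi_{pk})$ and $(g_kg_lN_{p,kl})$ have type $(\Sigma_{pp}^{1/2},\epsilon_n)$ with $\epsilon_n\to0$. Also $\Sigma_{22}\le C(K+\|\mu\|^2)$.*

**Lemma A.4.** *Under Assumptions 1–3, $\|\mu\|^2\le|D_2|+CK$ and*

$$\operatorname{Var}(\hat D_1)+\mathbb E[\![S^\top X,0]\!]^2\le C\Sigma_{11},\qquad \operatorname{Var}(\hat D_2)+\mathbb E[\![0,N(X,X)]\!]^2\le C\Sigma_{22}.$$

**Lemma A.5.** *Under Assumption 5, there are sets $\mathcal S_n$ of values of $(e,V,\Pi)$, with reference probability tending to one, such that along every sequence drawn from them:*

1. *Assumptions 1–4 hold.*
2. *The vector*
$$W=\Big(Q_1,\ \frac{Q_2-\rho Q_3-\gamma Q_1}{\sqrt{K(1+\tau^2)}},\ \frac{Q_3}{\Sigma_{33}^{1/2}}\Big)^\top$$
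*has variance tending to $I_3$.*
3. *The same linear map sends $D$ to $(\mathcal I_1^{1/2},\mathcal I_2^{1/2},0)^\top+o\{(\mathcal I_1+\mathcal I_2)^{1/2}\}$. Hence $\mathcal I/(\mathcal I_1+\mathcal I_2)\to1$.*
4. *$\mathbb E\|He\|^2/K\to1$.*

**Lemma A.6.** *In the design of Assumption 5, along every sequence in $\mathcal N(R)$,*

$$\|He\|^2=\mathbb E\|He\|^2+O_P(\sqrt K),\qquad r^\top He\le R\|He\|+o_P(\sqrt K),\qquad [\![0,N(r,e)]\!]=o_P(\sqrt K).$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

To *merge* two arrays, multiply them and sum over the labels carried by no other array. Let $\mathbf h$ run over the values of their shared labels that are not summed. By Cauchy–Schwarz, the merged array has squared Frobenius norm at most

$$\sum_{\mathbf h}\|U_1(\mathbf h,\cdot)\|_F^2\,\|U_2(\mathbf h,\cdot)\|_F^2\le\|U_1\|_F^2\|U_2\|_F^2 .$$

After a merge, every remaining label is still carried by at least two arrays. Repeated merging therefore bounds the full sum by the product of the Frobenius norms.

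It now suffices to merge the designated pairs first and show that each merge gains a factor $\epsilon$. Let $U_1$ be the distinguished member of a pair. If some shared label is not summed, then $\|U_1(\mathbf h,\cdot)\|_F\le\|U_1\|_*$, and the display gives the gain.

Otherwise, connectedness and $q\ge3$ imply that one of the two arrays has a label that the other lacks. Since $U_1$ has at least as many labels as $U_2$, it has such a label. The merge is then a matrix product, with $U_1$ arranged as unshared by shared labels. One of these two groups is a single label, so the product has Frobenius norm at most $\|U_1\|_*\|U_2\|_F$. ∎

### B.2 Proof of Lemma A.2

It is enough to treat products of basic terms.

*Part 2.* The expanded product has one random factor for each shock label. Its expectation is a sum, over partitions of the shock labels, of products of joint cumulants. By independence, the cumulant of a block vanishes unless all its labels take the same value. Each partition thus contributes a sum of products of the four coefficient arrays, with the labels in each block identified and with one weight per block.

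The contribution is zero if a block contains two labels of one array, or if it consists of a single summed label. In every other partition, each label is carried by at least two arrays. Each block has total degree at most eight in its shock, so its weight is bounded and can be absorbed into an array. Lemma A.1 with $\ell=2$ gives the bound.

*Part 1.* Expand the variance using two copies of the labels. Subtracting the squared mean leaves only partitions with a block that meets both copies. The four arrays are then connected, and Lemma A.1 applies with one pair in each copy. If the coefficient arrays of $\Xi_1$ have three indices, they can serve as the distinguished members of both pairs.

*Part 3.* First let the factors $\eta_l$ be any uniformly bounded, centered functions of $g_l$. By the formula of Leonov and Shiryaev (1959), the $q$th cumulant is a sum of the above kind over the partitions that connect all $q$ copies. For $q\ge3$ it is $O(\epsilon_n)$, by Lemma A.1 with $\ell=1$. This gives a centered normal limit along any subsequence on which the variance converges.

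In general, clip $g_l$ and $\tilde g_l$ at $\pm L$ and recenter them. Each changes by at most $C/L$ in $L^2$. By orthogonality, so does the scalar, uniformly in $n$. Let $n\to\infty$ and then $L\to\infty$. ∎

### B.3 Proof of Lemma A.3

At $b=\beta$, the vector $a_p$ is nonrandom and $N_p=N^0+\sum_tg_tN^t$. The matrices $N^t$ are nonzero only for $p=2$, in which case

$$N^t_{kl}=\tfrac12\mathbf 1\{k\ne l\}\sum_j\{\Gamma_{kjt}B(e)_{lj}+\Gamma_{ljt}B(e)_{kj}\}.$$

Put $M_{kl}=N^k_{kl}$ and $L_{klt}=N^t_{kl}\mathbf 1\{t\notin\{k,l\}\}$. Each of $B(e)$, $B(V)$ and $\Gamma$ has an index with $K$ values, so its Frobenius norm is at most $\sqrt K$ times its $*$-norm. By the norm facts, $N^0$, $M$ and $L$ have $*$-norm at most $C$ and Frobenius norm at most $C\sqrt K$. More precisely,

$$\|M\|_F+\|L\|_F\le C\sqrt K\|\Gamma\|_*. \tag{B.1}$$

With $\bar a_l=a_{pl}+2\sum_k\sigma_k^2M_{kl}$, direct expansion gives

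$$N_{p,kl}=N^0_{kl}+g_kM_{kl}+g_lM_{lk}+\sum_tL_{klt}g_t,$$

$$Q_p=\bar a^\top g+g^\top N^0g+2\sum_{k,l}M_{kl}\tilde g_kg_l+\sum_{k,l,t}L_{klt}g_kg_lg_t, \tag{B.2}$$

$$\psi_{pk}=\bar a_kg_k+2g_k\sum_l(N^0_{kl}g_l+M_{lk}\tilde g_l)+2g_k^2\sum_lM_{kl}g_l+2g_k\sum_{l,t}L_{klt}g_lg_t .$$

The last three terms of (B.2) are uncorrelated with every $g_l$. Hence $\|\bar a\|^2\le C\Sigma_{pp}$ and $\operatorname{Cov}(Q_p,g_l)=\sigma_l^2\bar a_l$. Assumption 2 gives $\|\bar a\|_*=o(\Sigma_{pp}^{1/2})$ for $p=1,2$, and $\bar a=0$ for $p=3$. Since $N_1=0$ and $\Sigma_{22},\Sigma_{33}\ge K/C\to\infty$, the claims about type follow.

For $p=2$, using $\mu_j=\sum_k\sigma_k^2\Gamma_{kjk}$,

$$\bar a_l=(B(e)\mu)_l+\sum_{k,j}\Gamma_{ljk}\sigma_k^2B(e)_{kj}-2\sigma_l^2\sum_j\Gamma_{ljl}B(e)_{lj}.$$

Therefore

$$\|\bar a-B(e)\mu\|\le C\sqrt K\|\Gamma\|_* . \tag{B.3}$$

Together with (B.2), this gives $\Sigma_{22}\le C(K+\|\mu\|^2)$. ∎

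### B.4 Proof of Lemma A.4

We have $S^\top X=S^\top V+S^\top\Pi g$ and $\hat D_1=g^\top S^\top X$. Both terms in the first variance bound are therefore at most

$$C(\|S^\top V\|^2+\|S^\top\Pi\|_F^2)\le C\,\mathbb E\|S^\top X\|^2\le C\Sigma_{11}.$$

Let $\chi_k=g_kA_k^\top X$ and $\bar\chi=\sum_k\chi_k-\mu$. Then

$$\chi_{kj}=g_kB(V)_{kj}+g_k^2\Gamma_{kjk}+g_k\sum_{t\ne k}\Gamma_{kjt}g_t ,$$

so $(\chi_{kj})$ and $(\bar\chi_j)$ both have type $(\sqrt K,K^{-1/2})$. Assumption 3.1 also gives

$$\mathbb E(\mu^\top\bar\chi)^2+\mathbb E\sum_k(\mu^\top\chi_k)^2\le C\|\mu\|^2 .$$

Now $\hat D_2=\|\mu\|^2+2\mu^\top\bar\chi+\|\bar\chi\|^2-\sum_k\|\chi_k\|^2$. The last two terms have means $O(K)$ and, by Lemma A.2(1), variances $O(K)$. Thus $|D_2-\|\mu\|^2|\le CK$ and $\operatorname{Var}(\hat D_2)\le C(K+\|\mu\|^2)$.

Finally,

$$[\![0,N(X,X)]\!]^2=4\sum_k\{\chi_k^\top(\mu+\bar\chi-\chi_k)\}^2+2\sum_{k\ne l}(\chi_k^\top\chi_l)^2 .$$

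By Lemma A.2(2), both $\mathbb E\sum_k(\chi_k^\top\bar\chi)^2$ and $\mathbb E\sum_{k,l}(\chi_k^\top\chi_l)^2$ are $O(K)$. The display therefore has mean at most $C(K+\|\mu\|^2)$. Assumption 3.2 gives $K+\|\mu\|^2\le C\Sigma_{22}$. ∎

### B.5 Proof of Lemma A.5

*Design facts.* The cells are disjoint, $\operatorname{tr}G_j=1$, $\|G_j\|_*\le\lambda\to0$ and $K\le\lambda m$. With $J_j=g^\top G_jg$, we have $Z^\top Z=\operatorname{diag}(J_j)$ and

$$\|B(x)\|_F^2\le\lambda\|x\|^2,\quad \mathbb E(J_j-1)^2\le C\lambda,\quad \mathbb EJ_j^4\le C,\quad \mathbb E\|ZZ^\top-H\|_F^2\le C\lambda K. \tag{B.4}$$

The third bound is the Marcinkiewicz–Zygmund inequality for $\|S_jg\|^8$. The fourth follows from $\|ZZ^\top-H\|_F^2=\sum_{j,k,l}g_k^2g_l^2(G_j)_{kl}^2$.

In the rest of this proof, $o_P$ and $O_P$ refer to the reference distribution. It suffices to prove the limits in probability and the bounds with probability tending to one. The sets $\mathcal S_n$ are then defined by tolerances that shrink slowly enough.

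*Norms.* The matrices $B(e)$ and $B(u)$ have independent $N(0,G_j)$ columns. I use Theorem 1.2 of Bandeira, Boedihardjo and van Handel (2023), applied to the symmetric dilation. For a centered Gaussian $m\times K$ matrix $B$, it gives

$$\mathbb E\|B\|_*\le2s+C(sv)^{1/2}\log^{3/4}(m+K),$$

where $s^2=\max(\|\mathbb EBB^\top\|_*,\|\mathbb EB^\top B\|_*)$ and $v^2$ is the operator norm of the covariance matrix of the entries. Here $s=1$ and $v^2\le\lambda$. By Gaussian concentration, $\|B(e)\|_*$ and $\|B(u)\|_*$ are at most 3 with probability tending to one.

Next, $\Gamma_{kjt}=\theta_j(G_j)_{kt}$, so $\mu=\theta$. The Gram matrices of its three matrix arrangements are $\sum_j\theta_j^2G_j^2$, twice, and $(\theta_j\theta_{j'}\operatorname{tr}G_jG_{j'})$. The nonnegative matrix $(\operatorname{tr}G_jG_{j'})$ has row sums at most $\lambda$. Hence

$$\|\Gamma\|_*^2\le\lambda\max_j\theta_j^2=O_P(\lambda\log K)=o_P(1).$$

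This proves Assumption 3.1. Since $S^\top x=B(x)\omega$, it also gives $\mathbb E\|S^\top X\|^2\le C$.

*Variances.* We have $Q_1=g^\top B(e)\omega$ and $Q_3=g^\top N(e,e)g$. By (B.1)–(B.3),

$$Q_2-\rho Q_3-\gamma Q_1=\tau g^\top B(e)\xi+g^\top N(u,e)g+\mathrm{rem},\qquad \mathbb E(\mathrm{rem}^2)=o_P(K).$$

For $w$ independent of $e$, the vector $B(e)w$ is conditionally Gaussian. Its covariance has trace $\|w\|^2$ and norm at most $\lambda\|w\|^2$. Therefore

$$\|B(e)w\|^2=\|w\|^2\{1+O_P(\sqrt\lambda)\},\qquad \|B(e)w\|_*=O_P(\sqrt{\lambda\log m})\|w\|.$$

By polarization and $\omega^\top\xi=O_P(1)$, the vectors $B(e)\omega$ and $B(e)\xi/\sqrt K$ are asymptotically orthonormal. Their largest entries tend to zero.

Let $b^j$ be the columns of $B(e)$, so that $\sum_j\|b^j\|^2=K\{1+o_P(1)\}$. Given $e$, the mean of $2\|N(u,e)\|_F^2$ over $u$ is

$$\sum_j\sum_{k\ne l}\{(G_j)_{kk}(b^j_l)^2+(G_j)_{kl}b^j_kb^j_l\}=\{1+O(\lambda)\}\sum_j\|b^j\|^2 .$$

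The map $u\mapsto\|N(u,e)\|_F$ is $\sqrt\lambda\|B(e)\|_*$-Lipschitz. Hence $\operatorname{Var}\{g^\top N(u,e)g\}=2\|N(u,e)\|_F^2=K\{1+o_P(1)\}$.

For the AR moment,

$$\Sigma_{33}=2\|B(e)^\top B(e)\|_F^2-2\sum_k\|A_k^\top e\|^4 .$$

With probability tending to one, the first term lies between $2K^{-1}(\sum_j\|b^j\|^2)^2$ and $CK$. The last sum has reference mean at most $3\lambda K$. So $\Sigma_{33}$ is of exact order $K$. Given $e$, the inner product $\operatorname{tr}\{N(u,e)N(e,e)\}$ is centered normal with variance at most $\lambda\|N(e,e)B(e)\|_F^2=O_P(\lambda K)$.

These facts prove part 2. Because $\gamma^2\le CK$, the map from $W$ to $(Q_1,Q_2/\sqrt K,Q_3/\sqrt K)$ is bounded with bounded inverse. This yields Assumption 2, and it yields Assumption 3.2 once $|D_2|\le CK$.

*Slopes.* We have $D_1=\omega^\top\theta=\gamma+O_P(1)$ and

$$D_2=\sum_j\theta_j^2\sum_{k\ne l}\{(G_j)_{kk}(G_j)_{ll}+(G_j)_{kl}^2\}=\{1+O(\lambda)\}\|\theta\|^2 .$$

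Thus $|D_2|\le CK$ with probability tending to one, and

$$D_2-\gamma D_1=K\tau^2\{1+o_P(1)\}+O_P(\gamma+\lambda\gamma^2).$$

The last term is $o_P(\gamma\sqrt K)$. This proves part 3 and Assumption 4.

*Part 4.* The quantity $\mathbb E\|ZZ^\top e\|^2=\sum_j\mathbb E\{J_j(Z_j^\top e)^2\}$ is a sum of independent functions of $e$. Their reference means are $\mathbb EJ_j^2=1+O(\lambda)$, and their second moments are at most $3\mathbb EJ_j^4$. The sum is therefore $K\{1+o_P(1)\}$. By (B.4), $\mathbb E\|(ZZ^\top-H)e\|^2=O_P(\lambda K)$. ∎

### B.6 Proof of Lemma A.6

The array $((S_j)_{ik})$, indexed by $(i,k,j)$, has Frobenius norm $\sqrt K$. Its three Gram matrices are $\sum_jS_jS_j^\top$, $\sum_jG_j$ and $I_K$, so its $*$-norm is 1 for large $n$. Since

$$(He)_i=\sum_{k\ne l}g_kg_l\sum_j(S_j)_{ik}B(e)_{lj},$$

the vector $He$ has type $(\sqrt K,K^{-1/2})$ with a three-index coefficient array. The vector $r$ has type $(R,1)$. Lemma A.2(1) gives $\operatorname{Var}\|He\|^2\le CK$ and $\operatorname{Var}(r^\top He)\le CR^2$. Together with $\mathbb E(r^\top He)\le R(\mathbb E\|He\|^2)^{1/2}$, these prove the first two claims.

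For the third, put $x_k=A_k^\top r$ and $y_k=A_k^\top e$. Then

$$2g_k\{N(r,e)g\}_k=g_kx_k^\top Z^\top e+g_ky_k^\top Z^\top r-2g_k^2x_k^\top y_k .$$

The vector $r$ is affine in each shock separately. Weighting the square of a linear function of $r$ by $g_k^2$, $g_k^4$ or $g_k^2g_l^2$ therefore multiplies its mean by at most $C$. By (B.4), $\sum_k\mathbb E\|x_k\|^2\le\lambda R^2$. Also $\|Z^\top e\|^2=O_P(K)$ and $\|y_k\|\le C$.

The first and third terms thus have sums of squares $O_P(\lambda K)$ and $O_P(\lambda)$. Likewise $\sum_{k\neq l}g_k^2g_l^2N(r,e)_{kl}^2=O_P(\lambda)$. The second term has sum of squares at most

$$\Big\|\sum_kg_k^2y_ky_k^\top\Big\|_F\,\max_jJ_j\,\|r\|^2=O_P(K^{1/2})\,O_P(K^{1/4})=o_P(K).$$

Here I used $\mathbb E\|\sum_kg_k^2y_ky_k^\top\|_F^2\le C\|B(e)B(e)^\top\|_F^2\le CK$ and $\mathbb EJ_j^4\le C$. ∎

## C Proofs of Main Results

### C.1 Proof of Proposition 3.1

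Write $Q_p=\sum_EQ_{p,E}$, where $E$ ranges over sets of one or two shocks,

$$Q_{p,\{k\}}=a_{pk}g_k,\qquad Q_{p,\{k,l\}}=2g_kg_lN_{p,kl}.$$

At $b=\beta$, the term $Q_{p,E}$ is $\prod_{k\in E}g_k$ times a sum of functions of at most $|E|-1$ shocks each. In every summand, some $g_k$ with $k\in E$ is independent of all other factors. Hence $\mathbb EQ_{p,E}=0$.

If $E$ and $E'$ are disjoint, $Q_{p,E}Q_{p',E'}$ is $\prod_{k\in E\cup E'}g_k$ times a sum of functions of at most $|E\cup E'|-2$ shocks each. It too has mean zero.

Since $\psi_{pk}=\sum_{E\ni k}Q_{p,E}$, the first sum in (3.2) counts each pair $(E,E')$ exactly $|E\cap E'|$ times. The second sum removes the double count. Therefore

$$\hat\Sigma_{pp'}(\beta)=\sum_{E\cap E'\ne\emptyset}Q_{p,E}Q_{p',E'},$$

which has mean $\mathbb E(Q_pQ_{p'})$. ∎

### C.2 Proof of Theorem 4.1

By Assumption 3.2, the standardized statistic is a combination of the $Q_p/\Sigma_{pp}^{1/2}$ with bounded coefficients. Lemmas A.3 and A.2(3) give its limit. Applying Lemmas A.3 and A.2(1) to the two sums in (3.2) gives

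$$\operatorname{Var}\{\hat\Sigma_{pp'}(\beta)\}\le C\epsilon_n^2\,\Sigma_{pp}\Sigma_{p'p'}.$$

The mean of $\hat\Sigma_{pp'}(\beta)$ is $\Sigma_{pp'}$ by Proposition 3.1. ∎

### C.3 Proof of Theorem 4.2

By Assumption 3.2, $\mathcal I$ is of exact order $\|d\|^2$. By Lemma A.4, $\Lambda^{-1}\hat D=d+O_P(1)$.

Let $\Delta=\beta-b$, so that $e(b)=e+\Delta X$. Moving from $\beta$ to $b$ changes the three pairs $(a_p,N_p)$ by

$$\Delta(S^\top X,0),\qquad \Delta(0,N(X,X)),\qquad (0,\ 2\Delta N(X,e)+\Delta^2N(X,X)).$$

Suppose $\Delta=o_P(1)$. By Lemmas A.3 and A.4, these changes have seminorms $o_P(\Sigma_{11}^{1/2})$, $o_P(\Sigma_{22}^{1/2})$ and $O_P(|\Delta|\Sigma_{22}^{1/2})$. The pairs at $\beta$ have seminorms $O_P(\Sigma_{pp}^{1/2})$. In particular, by Theorem 4.1,

$$\hat\Sigma_{pp}(b)/\Sigma_{pp}\xrightarrow{p}1\quad(p=1,2)\quad\text{for every consistent }b. \tag{C.1}$$

Now suppose $\Delta=O_P(1/\|d\|)$. The same lemmas give

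$$\Sigma_{22}\le C(K+|D_2|)\le C(K+\|d\|\Sigma_{22}^{1/2}),$$

so $\Sigma_{22}\le C(K+\|d\|^2)$. Hence $\Delta^2\Sigma_{22}=o_P(K)$, and the third change is $o_P(\Sigma_{33}^{1/2})$. Also,

$$Q_3(b)-Q_3=2\Delta Q_2+\Delta^2\hat D_2=O_P(|\Delta|\Sigma_{22}^{1/2})=o_P(\Sigma_{33}^{1/2}).$$

The first two moments are linear in $b$. We conclude that

$$\Lambda^{-1}\{Q(b)-Q-\Delta\hat D\}=o_P(1),\qquad \Lambda^{-1}\{\hat\Sigma(b)-\Sigma\}\Lambda^{-1}=o_P(1). \tag{C.2}$$

Since $\|d\|\to\infty$, substitution in (3.3) gives $\hat{\mathcal I}(b)/\mathcal I\xrightarrow{p}1$ and

$$\mathcal I^{1/2}\{\hat\beta(b)-\beta\}=\mathcal I^{-1/2}D^\top\Sigma^{-1}Q+o_P(1).$$

Theorem 4.1 now proves part 1. Part 2 is the case $b=\beta_0$.

If $|d_1|\to\infty$, then $\hat\beta_1-\beta=Q_1/\hat D_1=o_P(1)$. For $p=1,2$ we have $Q_p(0)=Q_p+\beta\hat D_p$. By (C.1), $\tilde\beta-\beta$ is a ratio with numerator $O_P(\|d\|)$ and denominator $\|d\|^2\{1+o_P(1)\}$. This proves part 3.

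Finally, $\operatorname{Cov}(Q_1,Q_3)=0$ by (B.2), and inverting the correlation matrix gives part 4. ∎

### C.4 Proof of Theorem 4.3

**Step 1: Standardization.** Since $\gamma\to\infty$, we have $\Delta\to0$. Given $(g,\theta)$, the pairs $(e_i(\beta_0),X_i)$ are independent normals with means $(\Delta,1)(Z\theta)_i$. Their common covariance differs by $o(1)$ from that of $(e_i,\rho e_i+u_i)$.

Hence there are constants $s_1,s_2\to1$ and $\rho'=\rho+o(1)$ such that $y=e(\beta_0)/s_1$ and $x=\{X-\rho'e(\beta_0)\}/s_2$ satisfy

$$y=\delta Z\theta'+\varepsilon,\qquad x=Z\theta'+u'.$$

Here $\varepsilon$ and $u'$ are independent standard normal vectors, $\theta'=\theta(1-\rho'\Delta)/s_2$, and $\delta/\Delta\to1$. Absorb the factor relating $\theta'$ to $\theta$ into $(\gamma,\tau)$ and drop the primes on $\theta$ and $u$. This leaves $h_1$, $h_2$ and $\tau_0$ unchanged. Call the law of $(g,y,x)$ under this alternative $P_1$.

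**Step 2: A least favorable null.** Fix $\kappa\in[0,1]$ such that either $\kappa=0$ or $\kappa h_2\sqrt{1+\tau_0^2}<R$. Draw $y\sim N(0,I_n)$ independently of $(g,\theta,u)$ and set

$$x=Z\theta+u+\kappa\delta\tau^2Hy. \tag{C.3}$$

In the original variables, this is a mixture of null models with $e=s_1y$ and $r=s_2\kappa\delta\tau^2Hy$. The part without $r$ follows (4.1), up to scale factors tending to one.

By Lemma A.5, outside a set of vanishing mixing probability, Assumptions 1–4 hold and

$$\mathbb E\|r\|^2\to\kappa^2h_2^2(1+\tau_0^2).$$

Every sequence of the remaining models eventually belongs to $\mathcal N(R)$. An $R$-valid test therefore has rejection probability at most $\alpha+o(1)$ under the mixture.

Replacing $H$ by $ZZ^\top$ in (C.3) shifts the conditional mean of $x$ given $(g,y,\theta)$. By (B.4), the expected squared length of the shift is at most $C\delta^2\tau^4K\lambda\to0$. The conditional covariance is $I_n$, so the law changes by $o(1)$ in total variation. Call the law after this replacement $P_0$.

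**Step 3: The likelihood ratio.** Condition on $g$, whose law is the same under $P_0$ and $P_1$. The components of $(y,x)$ orthogonal to the columns of $Z$ are standard normal and independent of the rest under both laws. For $J_j>0$, put $\tau_j^2=\tau^2J_j$ and

$$(\bar y_j,\bar x_j)=J_j^{-1/2}\big(Z_j^\top y,\ Z_j^\top x-\gamma\omega_jJ_j\big).$$

These pairs are independent. Under $P_1$ and $P_0$ their laws are, respectively,

$$N\left(\begin{pmatrix}\delta\gamma\omega_jJ_j^{1/2}\\0\end{pmatrix},\begin{pmatrix}1+\delta^2\tau_j^2&\delta\tau_j^2\\ \delta\tau_j^2&1+\tau_j^2\end{pmatrix}\right),\qquad N\left(0,\begin{pmatrix}1&\kappa\delta\tau_j^2\\ \kappa\delta\tau_j^2&1+\tau_j^2+\kappa^2\delta^2\tau_j^4\end{pmatrix}\right).$$

Because $\delta\tau^2=O(K^{-1/2})$ and $\max_jJ_j=O_P(K^{1/4})$, we have $\max_j\delta\tau_j^2=o_P(1)$. Uniformly in $j$, the null covariance is $\operatorname{diag}(1,1+\tau_j^2)+o_P(1)$, and the difference of the covariances is

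$$\delta\tau_j^2\left\{(1-\kappa)\begin{pmatrix}0&1\\1&0\end{pmatrix}+o_P(1)\right\}.$$

After whitening by the null covariance, the problem is $N(0,I)$ against $N(v,I+\Omega)$ with $\|\Omega\|_*=o_P(1)$. By (B.4),

$$\|v\|^2=\delta^2\gamma^2\sum_j\omega_j^2J_j+o_P(1)\xrightarrow{p}h_1^2,$$

$$\tfrac12\|\Omega\|_F^2=(1-\kappa)^2\sum_j\frac{\delta^2\tau_j^4}{1+\tau_j^2}+o_P(1)\xrightarrow{p}(1-\kappa)^2h_2^2 .$$

Let $\zeta$ be the whitened observation and $h^2=h_1^2+(1-\kappa)^2h_2^2$. A second-order expansion in the eigenvalues of $\Omega$ gives, under $P_0$,

$$\log\frac{dP_1}{dP_0}=v^\top\zeta+\tfrac12(\zeta^\top\Omega\zeta-\operatorname{tr}\Omega)-\tfrac12h^2+o_P(1)\rightsquigarrow N(-h^2/2,\,h^2).$$

By the Neyman–Pearson lemma and Le Cam's third lemma, every $R$-valid test satisfies $\limsup\bar{\mathbb E}\phi_n\le\Phi(h-c_\alpha)$. The infimum of $(1-\kappa)h_2$ over the permitted $\kappa$ is $h_R$. This proves the upper bound.

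**Step 4: Attainment in the two extreme cases.** The combination test is 0-valid by Theorem 4.2. Along sequences in $\mathcal S_n$, Lemma A.5 gives $\Delta^2\mathcal I\to h_1^2+h_2^2$. Its average power therefore tends to the bound for $R=0$.

Under the null, the benchmark test depends only on $(e,g)$, so it is $R$-valid for every $R$ by Theorem 4.1. By (C.2) and Lemma A.5, its average power tends to $\Phi(h_1-c_\alpha)$. This equals the bound when $h_R=0$.

**Step 5: Attainment when $h_R>0$.** Define the nonrandom vector $w$ by $w^\top Q=h_1W_1+h_RW_2$, with $W$ as in Lemma A.5. Then $w_2=h_R/\sqrt{K(1+\tau^2)}>0$. Reject when

$$w^\top Q(\beta_0)-w_2R\,\|He(\beta_0)\|>c_\alpha\{w^\top\hat\Sigma(\beta_0)w\}^{1/2}. \tag{C.4}$$

Take a sequence in $\mathcal N(R)$, and let $Q$ and $\Sigma$ refer to the model with $r$ removed. Adding $r$ raises the LM moment by $r^\top He$ and its pair by $(0,N(r,e))$. The other two moments are unchanged.

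By Lemma A.6, the left side of (C.4) is at most $w^\top Q+o_P(w_2\sqrt K)$. Assumption 3.2 gives $w^\top\Sigma w\ge w_2^2K/C$. Lemma A.6 and Theorem 4.1 give $w^\top\hat\Sigma(\beta_0)w/w^\top\Sigma w\xrightarrow{p}1$. The test is therefore $R$-valid.

Under the alternative, (C.2) and Lemma A.5 give

$$w^\top Q(\beta_0)\rightsquigarrow N(h_1^2+h_Rh_2,\ h_1^2+h_R^2),\qquad w^\top\hat\Sigma(\beta_0)w\xrightarrow{p}h_1^2+h_R^2 .$$

The matrix $H$ is block diagonal across cells. Block $j$ has Frobenius norm at most $J_j+\sum_kg_k^2(G_j)_{kk}$, which has a bounded fourth moment. Hence $\bar{\mathbb E}\|HX\|^2\le CK$. Since $\Delta\to0$, Lemmas A.5 and A.6 give $\|He(\beta_0)\|/\sqrt K\xrightarrow{p}1$.

The subtracted term in (C.4) thus tends to $h_RR/\sqrt{1+\tau_0^2}=h_R(h_2-h_R)$. The left side is asymptotically normal with mean and variance both equal to $h_1^2+h_R^2$. The average power tends to $\Phi(\sqrt{h_1^2+h_R^2}-c_\alpha)$. ∎
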